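\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\par\noindent{\sl Proof }\ }{\hfill$\Box$\par\medskip}
\newenvironment{steps}{\begin{enumerate}\setlength{\itemsep}{0pt}\setlength{\parsep}{0pt}}{\end{enumerate}}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\score}{\mathrm{score}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\title{Uniform-Distribution DNF Learning with Small Constant Error\\
Takes $\Theta(s\log s)$ Quantum Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that learning a DNF formula of size $s$ to error $\epsilon\le 2^{-8}$
under the uniform distribution requires
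$\Omega\bigl(s\log(s/\epsilon)/(\sqrt{\epsilon}\log(1/\epsilon))\bigr)$
quantum membership queries, provided there are $n\ge 2\log(s/\epsilon)$
variables. We match this bound up to an absolute constant when
$\epsilon\ge 2^{-8}(\log s)^{-1/9}$, using an algorithm that is not
time-efficient. For each fixed $\epsilon\le 2^{-8}$ the quantum query
complexity is therefore $\Theta(s\log s)$. If also $n\ge s\log s$, the
optimal saving over classical queries is a factor of $\Theta(\log n)$.
\end{abstract}

\section{Introduction}

In this paper we determine how many quantum membership queries are needed to
learn a DNF formula of size $s$ to a small constant error under the uniform
distribution. Jackson's Harmonic Sieve \cite{j97} learns DNF in polynomial
time with classical queries, and Bshouty and Jackson \cite{bj99} did the same
with quantum examples. Jackson, Tamon and Yamakami \cite{jty02} set out to
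minimize the number of quantum queries. They presented an efficient algorithm
with query complexity $\tilde O(s^3/\epsilon+s^2/\epsilon^2)$, independent of
the number $n$ of variables, and a lower bound of $\Omega(s\log n/n)$.

General techniques narrow this gap if running time is ignored. One can find the
important variables by Fourier sampling, as At\i c\i\ and Servedio \cite{as07}
do for juntas, and then apply Occam's razor \cite{behw87} or the quantum
learner of Salmon, Strelchuk and Gur \cite{ssg23}. The latter gives
$\tilde O(s/\sqrt\epsilon)$ queries. Embedding $s$ search problems gives a
lower bound of $\Omega(s/\sqrt\epsilon)$. For fixed $\epsilon$ these arguments
place the answer between $\Omega(s)$ and $O(s\log^2 s)$, and we know of no
better published bounds.

Neither of these is tight. For $s\ge2$ and $\epsilon\le2^{-8}$, let
\[
 \Lambda=\frac{s\log(s/\epsilon)}{\sqrt\epsilon\,\log(1/\epsilon)} .
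\]
We show that $\Omega(\Lambda)$ queries are necessary whenever
$n\ge2\log(s/\epsilon)$ (Theorem~\ref{thm:lower}), and that $O(\Lambda)$
queries suffice for every $n$ whenever $\epsilon\ge2^{-8}(\log s)^{-1/9}$
(Theorem~\ref{thm:upper}). For smaller $\epsilon$ our bounds differ by a factor
of $O(\log s+\log\log(1/\epsilon))$. The upper bounds count queries only; we
do not know how to attain them in polynomial time. For comparison, when
$\epsilon$ is fixed and $n\ge s\log s$, the classical query complexity is
$\Theta(s\log s\log n)$ (Theorem~\ref{thm:classical}).

The upper bound has two independent components. The first is a form of Occam's
razor in which a hypothesis is charged its entropy {\em conditioned on quantum
examples}, instead of its description length. It is an operator version of
the weighted majority algorithm \cite{lw94}, built on a measurement that Beigi
and Tomamichel \cite{bt24} used for channel decoding. We design measurements
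for a prior and then pass to the worst case, as is also done in recent work on
shadow tomography \cite{gpstw26}. The saving of a factor $\log(1/\epsilon)$ is
analogous to a saving in Kothari's oracle identification algorithm \cite{k14}.

The second component shows that an approximation to a DNF has conditional
entropy $O(s\log s)$. Without the examples, $\Omega(s\log^2s)$ bits are needed
even on $s\log s$ variables. We assemble each term from pieces of Fourier
samples, and the chain rule for entropy allows the same examples to be used
for every term. Combinations of Fourier samples were used by Ye \cite{ye26} to
learn Fourier-sparse functions. Our analysis relies on the restriction method
of Lovett, Wu and Zhang \cite{lwz19}, the coding lemma of Paturi, Pudl\'ak and
Zane \cite{ppz99}, and clipped updates like those of Feldman \cite{f12}.

Finally, the lower bound rests on a set of constant density in $\zo^k$ that is
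shattered by DNF formulae of size $O(2^k/k)$. The construction uses subcubes
joining points to the centers of Hamming balls, which Blais and Tan
\cite{bt13} used to approximate functions by DNF of small width.

\section{Preliminaries}

Throughout, $s\ge2$, $0<\epsilon\le2^{-8}$, and $\log$ has base two. Implied
constants are absolute unless $\epsilon$ is said to be fixed. Boolean functions
take values in $\zo$. We write $\mu$ for the uniform measure on $\zo^n$ and
$\dist(f,g)=\mu(f\ne g)$. Inner products, norms and Fourier coefficients
$\hat g(A)$ are taken with respect to $\mu$. The point $x^j$ is $x$ with bit
$j$ flipped.

A {\em term} $T$ is a set of literals on distinct variables. Its {\em width} is
$|T|$, and $[T]$ is the subcube that satisfies it. In expressions such as
$j\in T$ and $A\cap T$, a term stands for its set of variables. A DNF of
{\em size} $s$ is a disjunction of at most $s$ terms.

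A {\em quantum membership query} is the map
$|x,b\rangle\mapsto|x,b\oplus f(x)\rangle$. A learner must output, with
probability at least $2/3$, a classical description of a Boolean function $h$
with $\dist(f,h)\le\epsilon$. One query prepares the {\em quantum example}
$\psi_f=2^{-n/2}\sum_x|x,f(x)\rangle$. We use three standard tools.

\medskip\noindent{\em Fourier sampling.}
Let $g(x)=\gamma(x,f(x))$ for a known $\gamma$ with values in $[-1,1]$. The map
$|x,b\rangle\mapsto\gamma(x,b)|x\rangle/\sqrt2$ has norm at most one. Following
it by a Hadamard transform gives a measurement of $\psi_f$ that returns each
set $A$ with probability $\hat g(A)^2/2$, and otherwise returns nothing.

\medskip\noindent{\em Amplitude amplification} \cite{bbht98,bhmt02}.
Suppose some outcomes of a basis measurement of a state are marked. An
{\em attempt with parameter $a$} measures the state and, if the outcome is
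unmarked, tries again after a random number of Grover iterations. It uses
$O(1/\sqrt a)$ preparations of the state and reflections about it. If the
marked outcomes have probability at least $a$, it finds one with probability
at least $1/4$. The result of a successful attempt has the original
distribution conditioned on being marked.

\medskip\noindent{\em Entropy.}
$H(X\mid Q)$ is the conditional von Neumann entropy. It satisfies the chain
rule and does not decrease under operations on $Q$. For classical $X$ we have
$0\le H(X\mid Q)\le H(X)$. If $X$ takes $N$ values, changing the joint state by
$\delta$ in trace distance changes $H(X\mid Q)$ by $O(\delta\log N+1)$
\cite{af04}.

\section{An Occam algorithm with quantum side information}

Call a class of Boolean functions on $n$ variables {\em $(B,\eta)$-compressible}
if there are an integer $0\le m\le B$ and a map $f\mapsto f^*$ to Boolean
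functions with the following two properties. First, $\dist(f,f^*)\le\eta$ for
all $f$. Second, $H(f^*\mid Q)\le B$ under every prior distribution on $f$,
where the register $Q$ holds $\Psi_f=\psi_f^{\otimes m}$.

\begin{theorem}\label{thm:occam}
Let $B\ge\log(n/\epsilon)$ and $\eta\le10^{-4}\epsilon$. A
$(B,\eta)$-compressible class can be learned to error $\epsilon$, with
probability at least $0.9$, using
$O\bigl(B/(\sqrt\epsilon\log(1/\epsilon))\bigr)$ quantum membership queries.
\end{theorem}

We assume the hypotheses of the theorem for the rest of this section. Let
$\mathcal H$ be the set of all $f^*$, and write $\langle X\rangle_f$ for
$\langle\Psi_f|X|\Psi_f\rangle$. The first step is to find operators that play
the role of prior weights on $\mathcal H$.

\begin{lemma}\label{lem:code}
There are positive definite operators $\omega_h$, $h\in\mathcal H$, and a
number $B'=\Theta(B)$ such that $\sum_h\omega_h\le I$ and
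$-\langle\ln\omega_{f^*}\rangle_f\le B'$ for every $f$ in the class.
\end{lemma}
\begin{proof}
The function $-\ln$ is operator convex. By the minimax theorem it therefore
suffices to obtain the bound on average for an arbitrary prior $\pi$. Put
$\rho_h=\sum_{f:f^*=h}\pi(f)|\Psi_f\rangle\langle\Psi_f|$ and
$\rho=\sum_h\rho_h$. Let $d=2^{m(n+1)}$ be the dimension, and put
$\tau_h=\rho_h+I/(d|\mathcal H|)$.

Obtain $\sigma$ from $\rho+I/d$ by rounding its eigenvalues up to powers of two.
Then $\sigma$ has $\nu\le\log d+2$ eigenspaces. Since
$\lambda\log(1+1/(\lambda d))\le2/d$ for $\lambda>0$, we also have
$\tr\rho\log\sigma\le\tr\rho\log\rho+3$. Let $\mathcal P(X)=\sum_\Pi\Pi X\Pi$,
where $\Pi$ ranges over the spectral projections of $\sigma$, and define
$\omega_h=\sigma^{-1}\mathcal P(\tau_h)$. The two factors commute, and
$\sum_h\omega_h=\sigma^{-1}(\rho+I/d)\le I$.

The pinching inequality $\mathcal P(\tau_h)\ge\tau_h/\nu$ \cite{h02} and
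operator monotonicity give
$\log\omega_h\ge\log\tau_h-\log\nu-\log\sigma$. Hence
\[
 -\sum_h\tr\rho_h\log\omega_h
 \le-\sum_h\tr\rho_h\log\rho_h+\tr\rho\log\rho+\log\nu+3
 =H(f^*\mid Q)+\log\nu+3,
\]
which is $O(B)$.
\end{proof}

Now let $x_1,\ldots,x_N$ be independent samples from some distribution, and fix
a rule that says whether a hypothesis {\em fails} on a sample. For a parameter
$K>1$, let $a_t(h)=K^{-i}$, where $i$ is the number of failures of $h$ on
$x_1,\ldots,x_{t-1}$. Define
\[
 Y_t=\sum_ha_t(h)\omega_h,\qquad
 M_{t,h}=\int_0^\infty(Y_t+u)^{-1}\,a_t(h)\omega_h\,(Y_t+u)^{-1}\,du .
\]
Because $\int_0^\infty y(y+u)^{-2}du=1$, the operators $M_{t,h}$ form a
measurement $M_t$ with outcomes in $\mathcal H$. Let $P_t(x)$ be the
probability that its outcome on $\Psi_f$ does not fail on $x$.

\begin{lemma}\label{lem:wm}
If $t$ is uniform in $\{1,\ldots,N\}$ and $x$ is a fresh sample, then
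\[
 \Exp\Bigl[-\ln\Bigl(P_t(x)+\frac{1-P_t(x)}{K}\Bigr)\Bigr]
 \le\frac{B'}N+\Pr[f^*\mbox{ fails on }x]\,\ln K .
\]
\end{lemma}
\begin{proof}
Operator concavity of the logarithm gives, for positive definite $X$ and $Y$,
\[
 \ln X\le\ln Y+\int_0^\infty(Y+u)^{-1}(X-Y)(Y+u)^{-1}\,du .
\]
Let $\beta_t=P_t(x_t)+(1-P_t(x_t))/K$, and take $X=Y_{t+1}/\beta_t$ and
$Y=Y_t$. The integral then has expectation zero in $\Psi_f$, so
$\langle\ln Y_{t+1}\rangle_f\le\langle\ln Y_t\rangle_f+\ln\beta_t$. We have
$Y_1\le I$ and $Y_{N+1}\ge a_{N+1}(f^*)\omega_{f^*}$. Summing over $t$ gives
$-\sum_t\ln\beta_t\le B'-\ln a_{N+1}(f^*)$. Now take expectations, using that
$x_t$ is independent of $M_t$.
\end{proof}

Our first use of the lemma is the procedure {\tt Fit}$(W,N)$. It queries $N$
uniform points of a known set $W$, lets $h$ fail on $x$ if $h(x)\ne f(x)$, and
takes $K=2$. It returns the outcome $h$ of $M_t$ on $\Psi_f$, for a uniform $t$.
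(If $W$ is empty, it returns any $h$.) Since $-\ln(1-z)\ge z$,
\begin{equation}\label{eq:fit}
 \Exp\,\mu(W\cap\{h\ne f\})\le2\mu(W)B'/N+2\eta .
\end{equation}
The second use is to trap the errors of a hypothesis in a small set $W$, on
which {\tt Fit} is inexpensive. This is done in Figure~\ref{fig:halve}.

\begin{figure}[t]
\noindent{\bf Input:} A Boolean function $g$, and parameters
$\epsilon\le\theta\le2^{-8}$ and $0<\delta<1$.

\noindent{\bf Output:} A Boolean function $g'$.
\begin{steps}
\item Set $K=\theta^{-1/4}$, $k=\lceil K/\delta\rceil$ and
 $N=\lceil B'/(\delta\ln K)\rceil$.
\item Make $\lceil4N/\delta\rceil$ attempts with parameter $\theta/2$ to sample
 from $\Delta=\{f\ne g\}$. If fewer than $N$ succeed, {\bf return} $g$.
 Otherwise let $x_1,\ldots,x_N$ be the first $N$ samples.
\item Let $\Delta_h=\{h\ne g\}$ if this set has measure at most $3\theta$, and
 $\Delta_h=\emptyset$ otherwise. Let $h$ fail on $x$ if $x\notin\Delta_h$.
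\item Choose $t$ uniformly and apply $M_t$ to $k$ fresh copies of $\Psi_f$.
 Let $W$ be the union of $\Delta_h$ over the $k$ outcomes $h$.
\item {\bf Return} the function equal to
 {\tt Fit}$(W,\lceil kB'/\delta\rceil)$ on $W$ and to $g$ elsewhere.
\end{steps}
\hrule
\caption{The procedure {\tt Halve}$(g,\theta,\delta)$.}
\label{fig:halve}
\end{figure}

\begin{lemma}\label{lem:halve}
{\tt Halve} makes $O\bigl(B/(\delta^2\sqrt\theta\log(1/\theta))\bigr)$ queries.
If $\dist(f,g)\le2\theta$ and $\eta\le\delta\theta$, then
$\dist(f,g')\le\theta$ with probability at least $1-24\delta$.
\end{lemma}
\begin{proof}
Line 2 costs $O(N/(\delta\sqrt\theta))$ queries and lines 4 and 5 cost
$O(KB/\delta^2)$. Both are within the stated bound. Regard a return in line 2
as the case $W=\emptyset$. We always have $\mu(W)\le3k\theta$, so by
(\ref{eq:fit}) the expected error inside $W$ is at most $8\delta\theta$. If
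$\mu(\Delta)<\theta/2$, Markov's inequality finishes the proof.

Suppose $\mu(\Delta)\ge\theta/2$. The expected number of attempts needed for
$N$ successes is at most $4N$, so line 2 returns with probability at most
$\delta$. Otherwise the $x_i$ are independent and uniform in $\Delta$. Since
$\dist(f^*,g)\le3\theta$, the hypothesis $f^*$ fails on at most a fraction
$\eta/\mu(\Delta)\le2\delta$ of $\Delta$. The bound in Lemma~\ref{lem:wm} is
thus at most $3\delta\ln K$. The random variable in that lemma is nonnegative,
and as $K\ge4$ it is at least $\frac12\ln K$ when $P_t(x)\le1/K$. So
$P_t(x)\le1/K$ has probability at most $6\delta$.

A point with $P_t(x)>1/K$ lies outside $W$ with probability at most
$e^{-1/\delta}\le\delta$. In all,
$\Exp\,\mu(\Delta\setminus W)\le8\delta\mu(\Delta)\le16\delta\theta$. The
expected error of $g'$ is at most $24\delta\theta$, and we apply Markov's
inequality.
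\end{proof}

To prove Theorem~\ref{thm:occam}, let $r$ be the largest integer with
$2^r\epsilon\le2^{-8}$. Run {\tt Fit} on the whole cube with $O(B)$ points. By
(\ref{eq:fit}), the result $g$ has error at most $2^{-8}\le2^{r+1}\epsilon$
with probability at least $0.95$. Then, for $j=r,\ldots,0$, replace $g$ by
{\tt Halve}$(g,2^j\epsilon,\delta_j)$, where $\delta_j=10^{-3}(j+1)^{-2}$. We
have $\eta\le\delta_j2^j\epsilon$ and $\sum_j24\delta_j<0.04$, so the final $g$
has error at most $\epsilon$ with probability at least $0.9$. Also
$\log(1/(2^j\epsilon))\ge\log(1/\epsilon)/(j+1)$, and
$\sum_j(j+1)^52^{-j/2}$ converges. This gives the query bound.

\section{A short encoding of DNF given quantum examples}

In this section we prove the following compression theorem.

\begin{theorem}\label{thm:compress}
There is a constant $w_0$ such that, for every integer $w\ge w_0$, the class of
DNF formulae of size $s\le2^{w/4}$ on $n\le2^w$ variables is
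$(O(sw),4w^{-1/9})$-compressible.
\end{theorem}

Set
\[
 \eta=w^{-1/9},\qquad \theta=w/s,\qquad m=sw .
\]
It suffices to treat formulae of width at most $w$ and achieve error $3\eta$.
Indeed, deleting the wider terms changes $f$ on measure at most
$s2^{-w}\le\eta$, and changes $\Psi_f$ by at most $\sqrt{2ms2^{-w}}\le1/w$ in
trace distance. There are $2^{O(sw^2)}$ truncated formulae. So if we define
$f^*$ from the truncated formula, using the examples of the original changes
$H(f^*\mid Q)$ by only $O(sw)$.

\subsection{Three Lemmas on Narrow Terms}

Let $\rho$ be the random subcube in which each variable is independently free
with probability $p<1$ and is otherwise fixed to a uniform bit. Write
$\mu_p(E)=\Pr[\rho\cap E\ne\emptyset]$, so that $\mu_p(E)\ge\mu(E)$. The first
two lemmas are variants of results of Lovett, Wu and Zhang \cite{lwz19}.

\begin{lemma}\label{lem:cells}
Let $T_1,T_2,\ldots$ be a finite list of terms of width at most $v$, and let
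$E_i=[T_i]\setminus\bigcup_{j<i}[T_j]$. Then
$\sum_i\mu_p(E_i)\le\bigl(\frac{1+p}{1-p}\bigr)^v$.
\end{lemma}
\begin{proof}
If $\rho$ meets $E_i$, map $(\rho,i)$ to $\rho'=\rho\cap[T_i]$. Then $i$ is the
first index with $\rho'\subseteq[T_i]$, and $\rho$ arises from $\rho'$ by
freeing some variables of $T_i$. Each freed variable multiplies the probability
by $2p/(1-p)$. The preimages of $\rho'$ therefore have total probability at most
$\Pr[\rho'](1+2p/(1-p))^v$. Sum over $\rho'$.
\end{proof}

\begin{lemma}\label{lem:container}
Let $G\subseteq\zo^n$ and $1\le v\le w$. Let $S(G,v)$ be the union of the sets
$G\cap[V]$ over all terms $V$ with $|V|\le v$ and $\mu(G\cap[V])\le\theta$.
Then $\mu(S(G,v))\le\theta(4w/v)^v$.
\end{lemma}
\begin{proof}
First, $\mu_p(E)\ge\mu(E)^{1-p}$ for every nonempty $E$. To see this, let $X$ be
uniform in $E$ and let $I$ be the set of variables fixed by $\rho$. Given $I$,
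the probability of meeting $E$ is at least $2^{H(X_I)-|I|}$. Shearer's
inequality gives $\Exp_I H(X_I)\ge(1-p)H(X)$, and Jensen's inequality proves
the claim.

List the terms $V$ in any order and form the sets $E_i$ of
Lemma~\ref{lem:cells}. As $\mu(G\cap E_i)\le\theta$, the claim gives
$\mu(G\cap E_i)\le\theta^p\mu_p(E_i)$. Take $p=1-v/w$. Then
$\theta^p\le2^v\theta$ because $\theta\ge2^{-w}$, and
$\sum_i\mu_p(E_i)\le(2w/v)^v$.
\end{proof}

Write $\partial_jG=\{x\in G:x^j\notin G\}$, and recall that
$\sum_{A\ni j}\widehat{1_G}(A)^2=\mu(\partial_jG)/2$.

\begin{lemma}[Paturi, Pudl\'ak and Zane \cite{ppz99}]\label{lem:ppz}
Let $G$ be the set of solutions of a CNF of width at most $w$. If
$a\ge\max(\mu(G),2^{-w})$, then $\sum_j\mu(\partial_jG)\le w^2a$.
\end{lemma}
\begin{proof}
Fix an order of the variables. Encode $x\in G$ by listing its bits, omitting
any bit that is forced by one clause and the earlier bits. This code is
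prefix-free, so its average length is at least $\log|G|$. If
$x\in\partial_jG$, some clause is satisfied by bit $j$ alone, and a random order
omits that bit with probability at least $1/w$. Hence
$\sum_j\mu(\partial_jG)\le w\mu(G)\log(1/\mu(G))\le w^2a$.
\end{proof}

\subsection{The Approximator}

The function $f^*$ is defined by the procedure {\tt Encode} of
Figure~\ref{fig:encode}, which has full knowledge of $f$. We fix one formula
for each $f$ and make all other choices lexicographically. Let $Z=f^{-1}(0)$.

The procedure keeps a set $R$ of uncovered points and a function
$h:\zo^n\to[0,1]$. To {\em update with} a function $\xi$ supported on $R$ is to
replace $h$ by $h+\xi$, clipped to $[0,1]$. This lowers the potential
$\Phi=\|(f-h)1_R\|^2\in[0,1]$ by at least
\begin{equation}\label{eq:gain}
 2\langle f-h,\xi\rangle-\|\xi\|^2 .
\end{equation}
Shrinking $R$ does not raise $\Phi$. The purpose of $h$ is to limit the number
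of terms that are hard to see by Fourier sampling: each such term will yield a
large drop in $\Phi$.

\begin{figure}[t]
\noindent{\bf Input:} A DNF $f$ of size $s$ and width at most $w$.

\noindent{\bf Output:} The function $f^*$.
\begin{steps}
\item Set $R=\zo^n$ and $h=0$.
\item {\bf While} some term $T_0$ of $f$ has $\mu(R\cap[T_0])\ge\eta/s$, take a
 guess step if one is possible, and a main step otherwise.
 \begin{steps}
 \item {\em Guess step.} Among all terms of width at most $w$, take the first
  $T$ such that $E=R\cap[T]$ satisfies $\mu(E)\ge\eta/s$ and
  $\langle1-h,1_E\rangle\le\eta\mu(E)$. If $\mu(E\cap Z)\le2\eta\mu(E)$,
  {\em accept} and remove $E$ from $R$. Otherwise {\em reject} and update
  with $-\eta1_E$.
 \item {\em Main step.} Take the term $T\subseteq T_0$ that maximizes
  \[\score(T)=\mu(R\cap[T])-\eta^{-6}\mu(R\cap[T]\cap Z),\]
  and let $E=R\cap[T]$. If $\mu(E)\le\theta$ and some $U\subseteq T$ is stuck
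  (defined in the text), update with $\xi_U$ for one such $U$. In every case,
  remove $E$ from $R$.
 \end{steps}
\item {\bf Return} $f^*=1-1_R$.
\end{steps}
\hrule
\caption{The procedure {\tt Encode}.}
\label{fig:encode}
\end{figure}

Consider a main step, and put $u=(1-h)1_E$. Since
$\score(T)\ge\score(T_0)\ge\eta/s$ and no guess step is possible,
\begin{equation}\label{eq:main}
 \mu(E)\ge\eta/s,\qquad \mu(E\cap Z)\le\eta^6\mu(E),\qquad
 \Exp u\ge\eta\mu(E).
\end{equation}
The {\em degree} $D$ of the step is the least number $2^jw$, with $j\ge5$ an
integer, such that
\[
 \mu_p(E)\le\eta^{-2}\mu(E)\quad\mbox{for }p=5\ln(1/\eta)/D .
\]
It exists because $\mu_p(E)\to\mu(E)$ as $p\to0$. Let $\phi$ be the part of the
Fourier expansion of $u$ on the sets $A$ with $|A\setminus T|\le D$. By the
Cauchy--Schwarz inequality,
\[
 \sum_A(1-p)^{|A|}\hat u(A)^2=\Exp_\rho\bigl[(\Exp_{x\in\rho}u(x))^2\bigr]
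 \ge\frac{(\Exp u)^2}{\mu_p(E)}\ge\eta^4\mu(E).
\]
The sets with $|A|>D$ contribute at most $e^{-pD}\|u\|^2\le\eta^5\mu(E)$.
Therefore
\begin{equation}\label{eq:phi}
 \|\phi\|^2\ge(\eta^4-\eta^5)\mu(E)\ge\eta^5\mu(E)\ge\eta^6/s .
\end{equation}

Suppose now that $\mu(E)\le\theta$. For $U\subsetneq T$, put
\[
 V=T\setminus U,\quad v=|V|,\quad G=R\cap[U],\quad S=S(G,v),\quad
 g=(f-h)1_S .
\]
Since $G\cap[V]=E$, we have $E\subseteq S\subseteq R$ and hence $S\cap[T]=E$.
The function $u$ is $1_{[T]}$ times a function of the variables outside $T$,
and so the same is true of $\phi$. In particular $\phi$ is supported on $[T]$,
where $g=u-1_{E\cap Z}$. By (\ref{eq:main}) and (\ref{eq:phi}),
$\|1_{E\cap Z}\|\le\sqrt\eta\,\|\phi\|$. It follows that
\begin{equation}\label{eq:corr}
 \langle g,\phi\rangle\ge(1-\sqrt\eta)\|\phi\|^2\ge\|\phi\|^2/2 .
\end{equation}
Split $\phi=\phi_\lo+\phi_\hi$, where $\phi_\lo$ is the part on sets with
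$|A\cap V|<v/4$. The magnitude of $\hat\phi(A)$ depends only on
$A\setminus T$, so Hoeffding's bound gives
\begin{equation}\label{eq:low}
 \|\phi_\lo\|^2\le e^{-v/8}\|\phi\|^2 .
\end{equation}
We call $U$ {\em stuck} if $v>\sqrt w$ and
$\langle g,\phi_\lo\rangle\ge\|\phi\|^2/4$, and we set
$\xi_U=\frac14e^{v/8}1_S\phi_\lo$. This completes the definition of
{\tt Encode}. A main step is {\em costly} if $\mu(E)>\theta$ or some $U$ is
stuck, and is {\em cheap} otherwise.

\begin{lemma}\label{lem:count}
{\tt Encode} takes at most $2s/\eta^3$ guess steps and at most $s$ main steps,
of which at most $2s/w$ are costly. The sum of $\log(D/w)$ over the main steps
is at most $7s$. Finally, $\dist(f,f^*)\le3\eta$.
\end{lemma}
\begin{proof}
A main step leaves $R\cap[T_0]$ empty, so there are at most $s$ of them. The
removed sets $E$ are disjoint. Hence at most $s/\eta$ guesses are accepted, and
at most $s/w$ main steps have $\mu(E)>\theta$.

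A rejected guess has $\langle f-h,1_E\rangle\le-\eta\mu(E)$. By (\ref{eq:gain})
it lowers $\Phi$ by at least $\eta^2\mu(E)\ge\eta^3/s$. By (\ref{eq:gain}),
(\ref{eq:phi}) and (\ref{eq:low}), an update with $\xi_U$ lowers $\Phi$ by at
least
\[
 e^{v/8}\|\phi\|^2/16\ge e^{\sqrt w/8}\eta^6/(16s)\ge w/s .
\]
These estimates give the bounds on the numbers of steps.

For the degrees, fix $j\ge5$ and let $p=5\ln(1/\eta)/(2^jw)\le1/3$. Apply
Lemma~\ref{lem:cells} to the removed terms in order, followed by the empty
term. The resulting sets partition the cube, so
\[
 \sum_E(\mu_p(E)-\mu(E))\le e^{3pw}-1=\eta^{-15\cdot2^{-j}}-1
 \le30\cdot2^{-j}\eta^{-1/2}.
\]
The last step uses convexity of $t\mapsto\eta^{-t}$ on $[0,1/2]$. All summands
are nonnegative, and a main step with $D>2^jw$ contributes at least
$(\eta^{-2}-1)\eta/s\ge\eta^{-1/2}/s$. There are thus at most $30\cdot2^{-j}s$
such steps, and $\sum\log(D/w)\le5s+\sum_{j\ge5}30\cdot2^{-j}s\le7s$.

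At most a $2\eta$ fraction of each removed set lies in $Z$. At termination,
$\mu(R\setminus Z)\le s\cdot\eta/s$. Hence $\dist(f,f^*)\le3\eta$.
\end{proof}

\subsection{Naming a Term from Fourier Samples}

We bound conditional entropies by means of protocols. Let $X$ and $Y$ be
functions of $f$. Alice knows $f$, and Bob holds $Y$ and $Q$. Bob may measure
parts of $Q$ and announce the outcomes at no charge. Alice sends messages,
each from a prefix-free code determined by $Y$ and the transcript so far.

\begin{lemma}\label{lem:protocol}
If $Y$ and the final transcript always determine $X$, then $H(X\mid YQ)$ is at
most the expected number of bits that Alice sends.
\end{lemma}
\begin{proof}
Let $\mathcal B$ be everything Bob currently holds. His measurements do not
decrease $H(X\mid\mathcal B)$. A classical message $a$ decreases it by
$H(a\mid\mathcal B)-H(a\mid X\mathcal B)\le H(a\mid\mathcal B)$, which is at
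most the expected length of $a$. At the end $H(X\mid\mathcal B)=0$.
\end{proof}

\begin{lemma}\label{lem:name}
In a cheap step of degree $D$, if Bob knows $R$ and $h$ and holds $\Psi_f$,
then Alice can convey $T$ with $O(w\log(D/w))$ bits in expectation.
\end{lemma}
\begin{proof}
Alice first sends $|T|$. Bob keeps a known part $U\subseteq T$, initially
empty. In the notation above he knows $v$, $G$ and $S$. The protocol runs in
rounds until $v=0$. Whenever Bob samples a function, he applies Fourier
sampling to $m_0=\lceil s\eta^{-8}\rceil$ unused examples. Note that
$m_0\theta\le w^2$. Each message starts with a bit that lets Alice give up and
send $T$ outright in $O(w^2)$ bits. There are three kinds of round.

\medskip\noindent{\em Case 1: $v>\sqrt w$.}
Bob samples $g$. As $U$ is not stuck, (\ref{eq:corr}) gives
$\langle g,\phi_\hi\rangle\ge\|\phi\|^2/4$. By Cauchy--Schwarz, $g$ has Fourier
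weight at least $\|\phi\|^2/16\ge\eta^6/(16s)$ on sets $A$ with
\[
 |A|\le D+w\le2D\quad\mbox{and}\quad|A\cap V|\ge v/4 .
\]
Bob obtains such a set except with probability $\exp(-\eta^{-2}/32)$, in which
case Alice gives up. Otherwise she sends the position of $A$ in Bob's list of
returned sets, and then the literals of $V$ whose variables lie in $A$.

By Lemma~\ref{lem:container}, the list has expected length at most
$m_0\mu(S)\le w^2(4w/v)^v$. There are at most $(4eD/v)^v$ choices of the
literals. By concavity of the logarithm, the round costs
$O(v\log(D/v)+\log w)$ bits in expectation. After $t$ such rounds
$v\le(3/4)^tw$, and $v\log(D/v)$ is increasing for $v\le w$. So there are
$O(\log w)$ such rounds, with total expected cost
\[
 O\Bigl(\log^2w+\sum_{t\ge0}(3/4)^tw\,\bigl(t+\log(D/w)\bigr)\Bigr)
 =O(w\log(D/w)).
\]

\noindent{\em Case 2: $v\le\sqrt w$ and $\mu(G)>2^{v+1}\theta$.}
Partition the cube into subcubes whose free variables are those of $V$. Each
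such subcube contained in $G$ has a point in $E$, so together these have
measure at most $2^v\theta<\mu(G)/2$. Every other subcube that meets $G$ has a
point in $\bigcup_{j\in V}\partial_jG$. Thus some $j\in V$ satisfies
\[
 \mu(\partial_jG)\ge\mu(G)/(v2^{v+1}).
\]
The set $G$ is defined by a CNF of width at most $w$. By Lemma~\ref{lem:ppz},
at most $w^2v2^{v+1}$ variables satisfy this inequality, and Bob can list
them. Alice names $j$ and its sign in $O(\sqrt w)$ bits. There are at most
$\sqrt w$ such rounds, so their total cost is $O(w)$.

\medskip\noindent{\em Case 3: $v\le\sqrt w$ and $\mu(G)\le2^{v+1}\theta$.}
Let $G'=G\cap Z$, which is also defined by a CNF of width at most $w$, and let
$\sigma=1_G-\eta^{-6}1_{G'}$. Fix $j\in V$ and let $T'$ be $T$ without its
literal on $j$. Since $T$ maximizes the score,
\[
 \Exp_x\bigl[1_{[T]}(x)(\sigma(x)-\sigma(x^j))\bigr]
 =2\,\score(T)-\score(T')\ge\eta/s .
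\]
Values of $\sigma$ differ by at most $\eta^{-6}$, and $\sigma$ changes only
across boundary edges of $G$ or $G'$. Hence
$\mu(\partial_jG)+\mu(\partial_jG')\ge\eta^7/s$.

Bob samples both $1_G$ and $1_{G'}$, and forms the union $J$ of the returned
sets. Each $j\in V$ is missed with probability at most
$\exp(-m_0\eta^7/(4s))\le e^{-1/(4\eta)}$, and Alice gives up if any is missed.
By Lemma~\ref{lem:ppz}, $\Exp|J|\le m_0w^22^v\theta\le w^42^v$. Alice names all
the literals of $V$ within $J$, at expected cost $O(v(v+\log w))=O(w)$. This
ends the protocol.

\medskip
For large $w$, Alice gives up with probability at most $1/w$, which adds $O(w)$
to the expected cost. Bob uses $O(m_0\log w)\le sw$ examples.
\end{proof}

We can now finish the proof of Theorem~\ref{thm:compress}. Let the record $X_t$
of step $t$ consist of its type (accepted, rejected, costly or cheap), the term
$T$ if it is a main step, and the stuck $U$ if one was used. Pad the sequence
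with blank records to a fixed length $O(s/\eta^3)$. The records before step $t$
determine the current $R$ and $h$, because the guessed terms and the functions
$\xi_U$ can be computed from the records without $f$. Hence, for any prior,
\[
 H(f^*\mid Q)\le H(X_1X_2\cdots\mid Q)=\sum_tH(X_t\mid X_1\cdots X_{t-1}Q).
\]
Every summand refers to the same unmeasured register $Q$, so we may apply
Lemma~\ref{lem:protocol} to each summand separately. A blank or guess record
takes $O(1)$ bits, a costly record takes $O(w^2)$ bits, and a cheap record is
conveyed by Lemma~\ref{lem:name}. By Lemma~\ref{lem:count} the total is
\[
 O(s/\eta^3)+(2s/w)\cdot O(w^2)+7s\cdot O(w)=O(sw).
\]

\section{A query-optimal quantum DNF learning algorithm}

In this section we combine Theorems~\ref{thm:occam} and~\ref{thm:compress}.
Let $w=\lceil C\log(s/\epsilon)\rceil$ for a sufficiently large absolute
constant $C$. We must first remove the dependence on $n$. Finding $sw$
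variables one at a time would lose a factor of $\log(1/\epsilon)$, so we show
that Fourier sampling makes faster progress than that.

\begin{lemma}\label{lem:vars}
Let $f$ be a DNF of size $s$. With $O(s\log w/\sqrt\epsilon)$ queries we can
find, with probability at least $0.9$, a restriction of all but at most $sw$
variables such that the restricted function $f'$ has $\dist(f,f')\le\epsilon/2$.
\end{lemma}
\begin{proof}
Let $\chi=(-1)^f$ and $\out(J)=\sum_{A\not\subseteq J}\hat\chi(A)^2$. This is
the expected variance of $\chi$ given the variables in $J$. One query prepares
$\sum_A\hat\chi(A)|A\rangle$. Starting with $J=\emptyset$, make
$N=\lceil200s(1+\ln w)\rceil$ attempts with parameter $a=\epsilon/100$ to sample
a set $A\not\subseteq J$, replacing $J$ by $J\cup A$ after each success.

Suppose first that $f$ has width at most $w$, so that $|J|\le sw$ throughout.
The inequality of O'Donnell, Saks, Schramm and Servedio \cite{osss05} states
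that a $\pm1$-valued function computed by a randomized decision tree has
variance at most $\sum_j\delta_j\mathrm{Inf}_j$. Here $\delta_j$ is the
probability that the tree reads bit $j$ of a uniform input, and
$\mathrm{Inf}_j$ is the Fourier weight on sets containing $j$.

Let $V_i$ be the part of the $i$th term outside $J$. After fixing the
variables in $J$, evaluate each nonempty $V_i$ by reading its literals in
random order until one is false. This takes at most two reads on average, so
by symmetry each literal is read with probability at most $2/|V_i|$. Applying
the inequality and averaging over the fixed variables gives
\[
 \out(J)\le2\sum_A\hat\chi(A)^2\sum_{i:V_i\ne\emptyset}\frac{|A\cap V_i|}{|V_i|}.
\]
The inner sum vanishes when $A\subseteq J$, so its mean given
$A\not\subseteq J$ is at least $1/2$. Adding $A$ to $J$ lowers the potential
$\sum_i\sum_{l=1}^{|V_i|}1/l$ by at least this inner sum. While $\out(J)>a$,
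each attempt thus lowers the potential by at least $1/8$ in expectation. The
potential starts at no more than $s(1+\ln w)$, and $\out(J)$ never increases.
So $\out(J)>a$ at the end with probability at most $0.04$.

For general $f$, compare with the formula obtained by deleting terms wider
than $w$. The two prepared states are within distance $2\sqrt{s2^{-w}}$, and
the algorithm uses only $O(N/\sqrt a)$ preparations and reflections. For large
$C$ the two distributions of $J$ are within $0.01$ in total variation. With
probability at least $0.95$ we then have $|J|\le sw$ and
$\out(J)\le2a+8s2^{-w}\le\epsilon/40$.

Finally, fix the variables outside $J$ uniformly at random. The expected value
of $\dist(f,f')$ is $\out(J)/2\le\epsilon/80$, and Markov's inequality applies.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $s\ge2$ and $\epsilon\le2^{-8}$. For every $n$, DNF formulae of size $s$
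can be learned to error $\epsilon$ under the uniform distribution with
$O\bigl(\Lambda\,(\log s+\log\log(1/\epsilon))\bigr)$ quantum membership
queries and unrestricted computation. If
$\epsilon\ge2^{-8}(\log s)^{-1/9}$, then $O(\Lambda)$ queries suffice.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:vars}, stopping if more than $sw$ variables remain. The
function $f'$ is a DNF of size $s$ on at most $sw\le2^w$ variables, and we can
query it. We learn it to error $\epsilon/2$ by Theorem~\ref{thm:occam}. Both
stages succeed with probability at least $0.8$.

For the first bound, take $m=0$ and let the approximator delete the terms wider
than $w$. Counting formulae gives $B=O(sw\log(sw))$. For the second bound, a
large $C$ ensures $4w^{-1/9}\le10^{-4}\epsilon/2$, so
Theorem~\ref{thm:compress} gives $B=O(sw)$. In this range
$\log(1/\epsilon)=O(\log w)$, so the cost of Lemma~\ref{lem:vars} is also
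$O(\Lambda)$.
\end{proof}

\section{Lower bounds}

In this section we prove the matching quantum lower bound, and then compare it
with the classical query complexity.

\begin{theorem}\label{thm:lower}
Let $s\ge2$, $\epsilon\le2^{-8}$ and $n\ge2\log(s/\epsilon)$. Every algorithm
that learns DNF formulae of size $s$ on $n$ variables to error $\epsilon$ under
the uniform distribution makes $\Omega(\Lambda)$ quantum membership queries.
\end{theorem}

The proof packs many independent search problems into one formula. The first
lemma supplies the room for them.

\begin{lemma}\label{lem:shatter}
Let $k$ be a positive multiple of $4$. There is a set $F\subseteq\zo^k$ with
$|F|\ge2^k/32$ such that every Boolean function on $F$ agrees on $F$ with a DNF
of size at most $2^{k+1}/k$.
\end{lemma}
\begin{proof}
Let $r=k/4$, and note that $\sum_{i<r}\binom ki\le\frac12\binom kr$. Form a code
by including each point independently with probability $1/\binom kr$. A given
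point is at Hamming distance exactly $r$ from the code with probability at
least $\frac12(1-1/e)>1/4$. Fix a code for which the set $L$ of such points has
$|L|\ge2^k/4$.

For $x\in L$, choose a nearest codeword, and let $I(x)$ be the smallest subcube
containing it and $x$. By the triangle inequality, a point of $I(x)$ at
distance $i$ from $x$ is at distance exactly $r-i$ from the code. Call the $r$
neighbors of $x$ in $I(x)$ its {\em leaves}. They are the only points of $I(x)$
at distance $r-1$ from the code.

Choose $\lceil|L|/k\rceil\le2^{k+1}/k$ {\em centers} independently and uniformly
from $L$, and let $F$ be the set of their leaves. A point that is a leaf of $b$
members of $L$ has $b\le k$, so it lies in $F$ with probability at least
$1-e^{-b/k}\ge b/(2k)$. Thus $\Exp|F|\ge r|L|/(2k)\ge2^k/32$. Fix centers that
attain this bound.

Given a function on $F$, take one subcube through each center $x$, freeing
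exactly the coordinates that lead to leaves of $x$ with value $1$. This subcube
lies in $I(x)$, so it meets $F$ in precisely those leaves. The union of these
subcubes is the required DNF.
\end{proof}

The second lemma is a direct sum bound for search. Its proof is a standard
adversary argument \cite{a02}.

\begin{lemma}\label{lem:search}
Let $F$ be a subset of density at least $1/32$ in a Boolean cube, let
$K=2^\ell\ge4$, and let $\epsilon\le1/(64K)$. For $z:F\to\zo^\ell$, let
$g_z(x,y)=1$ exactly when $x\in F$ and $y=z(x)$. Learning the functions $g_z$
to error $\epsilon$ takes $\Omega(|F|\sqrt K)$ quantum queries, with or without
additional irrelevant variables.
\end{lemma}
\begin{proof}
Fix the irrelevant variables of the hypothesis at random, and let $\tilde z(x)$
be the first $y$ at which it accepts $(x,y)$, or an arbitrary $y$ if there is
none. If $\tilde z(x)\ne z(x)$, the hypothesis errs at some $(x,y)$. When
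learning succeeds, the expected fraction of such $x\in F$ is at most
$32K\epsilon\le1/2$. Hence $\Pr[\tilde z(x)=z(x)]\ge1/3$ for uniform $x\in F$.

Choose $z$ and $x\in F$ uniformly, and obtain $z'$ by resampling $z(x)$. The
pair $(x,z(x))$ is uniform and independent of $z'$. So with oracle $g_{z'}$,
the event $\tilde z(x)=z(x)$ has probability $1/K\le1/4$. Defer all
measurements, and let $\varphi_z$ be the state of the algorithm with oracle
$g_z$. At the end we must have $\Exp\|\varphi_z-\varphi_{z'}\|\ge1/12$, and so
$\mathrm{Re}\,\Exp\langle\varphi_z|\varphi_{z'}\rangle\le1-1/288$. At the start
this quantity is $1$.

Let $\Pi_{x,y}$ project onto queries to $(x,y)$. One query changes
$\langle\varphi_z|\varphi_{z'}\rangle$ by at most
\[
 2\sum_{y\in\{z(x),z'(x)\}}\|\Pi_{x,y}\varphi_z\|\,\|\Pi_{x,y}\varphi_{z'}\| .
\]
We have $\Exp\|\Pi_{x,z(x)}\varphi_z\|^2\le1/|F|$ and, by independence,
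$\Exp\|\Pi_{x,z(x)}\varphi_{z'}\|^2\le1/(|F|K)$. By Cauchy--Schwarz and the
symmetry between $z$ and $z'$, the expected change is at most
$4/(|F|\sqrt K)$.
\end{proof}

\noindent{\sl Proof of Theorem~\ref{thm:lower} }\
Let $\ell=\lfloor\log(1/(64\epsilon))\rfloor\ge2$. If $F$ is the whole cube of
dimension $\lfloor\log s\rfloor$, then $g_z$ has size $s$, and
Lemma~\ref{lem:search} gives $\Omega(s/\sqrt\epsilon)$. This is
$\Omega(\Lambda)$ when $\log s\le8\ell$.

Otherwise let $k$ be the largest multiple of $4$ with $k\le\frac12\log s$. Then
$k\ge4\ell$ and $k\ge\frac14\log s$. Let $t$ be the largest integer with
$2^{k+t}\le sk/(8\ell)$. We have $t\ge0$ because $2^k\le s/2$. Take $F$ from
Lemma~\ref{lem:shatter} and put $F'=F\times\zo^t$. This set has density at
least $1/32$, and $|F'|\ge sk/(512\ell)$. Treating each value of the last $t$
bits separately shows that every function on $F'$ agrees there with a DNF of
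size $2^{k+t+1}/k\le s/(4\ell)$.

For $z:F'\to\zo^\ell$, $i\le\ell$ and $b\in\zo$, let $D_{i,b}$ be such a DNF for
the condition $z(x)_i=b$. Then
\[
 1-g_z(x,y)=(x\notin F')\ \vee\
 \bigvee_{i=1}^{\ell}\bigvee_{b\in\zo}\bigl((y_i\ne b)\wedge D_{i,b}(x)\bigr).
\]
The values of $D_{i,b}$ outside $F'$ do not matter, since the first disjunct
is true there. That disjunct depends on only $k$ variables and needs at most
$2^k\le s/2$ terms. The others need at most $2\ell\cdot s/(4\ell)=s/2$ terms.
So $1-g_z$ is a DNF of size $s$ on $k+t+\ell\le2\log(s/\epsilon)$ variables.
Learning it is equivalent to learning $g_z$, which by Lemma~\ref{lem:search}
takes
$\Omega(|F'|2^{\ell/2})=\Omega\bigl(s\log s/(\ell\sqrt\epsilon)\bigr)=\Omega(\Lambda)$
queries.\hfill$\Box$

\medskip
The classical bound follows from a routine packing argument, which we include
to identify the quantum advantage.

\begin{theorem}\label{thm:classical}
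Fix $\epsilon\le2^{-8}$. For large $s$ and $n\ge s\log s$, the randomized
classical membership query complexity of the same learning problem is
$\Theta(s\log s\log n)$.
\end{theorem}
\begin{proof}
For the upper bound, minimize the empirical error over the
$2^{O(s\log s\log n)}$ formulae of size $s$ and width at most
$\log(4s/\epsilon)$.

For the lower bound, let $k=\lfloor\log s\rfloor$ and $r=2^k$, and consider
monotone formulae with $r$ disjoint terms of width $k$. The Fourier coefficient
at a nonempty set has magnitude at least $2^{-k}/e$ if the set lies inside a
term, and at most $4^{-k}$ otherwise. If a term of $f$ is not a term of $f'$,
then two of its variables share no term of $f'$. At the $2^k/4$ subsets of the
term that contain both, the coefficients differ by at least $2^{-k}/4$. By
Parseval's identity, formulae sharing fewer than $r/2$ terms are at distance
more than $2^{-7}\ge2\epsilon$.

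Represent these formulae by lists of $rk$ distinct variables. There are at
least $(n/e)^{rk}$ lists, and at most $2^r(2kn)^{rk/2}$ of them share $r/2$
terms with a given one. A greedy choice gives $2^{\Omega(rk\log n)}$ formulae
at pairwise distance more than $2\epsilon$. A learner identifies a target among
them, and each classical query returns one bit.
\end{proof}

\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem{af04} R.~Alicki and M.~Fannes.
Continuity of quantum conditional information. {\em J. Phys. A}, 37, 2004.

\bibitem{a02} A.~Ambainis.
Quantum lower bounds by quantum arguments. {\em J. Comput. Syst. Sci.}, 64, 2002.

\bibitem{as07} A.~At\i c\i\ and R.~Servedio.
Quantum algorithms for learning and testing juntas.
{\em Quantum Inf. Process.}, 6, 2007.

\bibitem{bt24} S.~Beigi and M.~Tomamichel.
Lower bounds on error exponents via a new quantum decoder.
{\em IEEE Trans. Inf. Theory}, 70, 2024.

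\bibitem{bt13} E.~Blais and L.-Y.~Tan.
Approximating Boolean functions with depth-2 circuits. ECCC TR13-051, 2013.

\bibitem{behw87} A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~Warmuth.
Occam's razor. {\em Inf. Process. Lett.}, 24, 1987.

\bibitem{bbht98} M.~Boyer, G.~Brassard, P.~H{\o}yer and A.~Tapp.
Tight bounds on quantum searching. {\em Fortschr. Phys.}, 46, 1998.

\bibitem{bhmt02} G.~Brassard, P.~H{\o}yer, M.~Mosca and A.~Tapp.
Quantum amplitude amplification and estimation. {\em Contemp. Math.}, 305, 2002.

\bibitem{bj99} N.~Bshouty and J.~Jackson.
Learning DNF over the uniform distribution using a quantum example oracle.
{\em SIAM J. Comput.}, 28, 1999.

\bibitem{f12} V.~Feldman.
Learning DNF expressions from Fourier spectrum. In {\em COLT}, 2012.

\bibitem{gpstw26} S.~Grewal, A.~Pelecanos, J.~Spilecki, E.~Tang and J.~Wright.
Pretty good shadow tomography. arXiv:2610.06781, 2026.

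\bibitem{h02} M.~Hayashi.
Optimal sequence of quantum measurements in the sense of Stein's lemma in
quantum hypothesis testing. {\em J. Phys. A}, 35, 2002.

\bibitem{j97} J.~Jackson.
An efficient membership-query algorithm for learning DNF with respect to the
uniform distribution. {\em J. Comput. Syst. Sci.}, 55, 1997.

\bibitem{jty02} J.~Jackson, C.~Tamon and T.~Yamakami.
Quantum DNF learnability revisited. arXiv:quant-ph/0202066, 2002.

\bibitem{k14} R.~Kothari.
An optimal quantum algorithm for the oracle identification problem.
In {\em STACS}, 2014.

\bibitem{lw94} N.~Littlestone and M.~Warmuth.
The weighted majority algorithm. {\em Inf. Comput.}, 108, 1994.

\bibitem{lwz19} S.~Lovett, K.~Wu and J.~Zhang.
Decision list compression by mild random restrictions. arXiv:1909.10658, 2019.

\bibitem{osss05} R.~O'Donnell, M.~Saks, O.~Schramm and R.~Servedio.
Every decision tree has an influential variable. In {\em FOCS}, 2005.

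\bibitem{ppz99} R.~Paturi, P.~Pudl\'ak and F.~Zane.
Satisfiability coding lemma. {\em Chicago J. Theor. Comput. Sci.}, 1999.

\bibitem{ssg23} W.~Salmon, S.~Strelchuk and T.~Gur.
Provable advantage in quantum PAC learning. arXiv:2309.10887, 2023.

\bibitem{ye26} Z.~Ye.
Nearly optimal quantum sample complexity of learning Fourier-sparse Boolean
functions. arXiv:2610.17648, 2026.

\end{thebibliography}

\end{document}
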